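# When Is Convexity of the Sum Enough for FISTA? Rigidity in "Strongly + Semi" Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo, Yuan and Zeng proved that FISTA keeps its $O(1/k^2)$ rate on the sum of a smooth $\rho_1$-strongly convex function $f$ and a $\rho_2$-semiconvex function $g$ when $\rho_1\ge\rho_2$. This inequality makes $f+g$ convex. We determine for which $f$, and for which sparsity penalties $g$, convexity of $f+g$ can replace it. In dimension at least two, the replacement is valid for a given $f$ if and only if $f$ is quadratic. In dimension at least three, it is valid for a given semiconvex folded concave penalty if and only if the penalty is a multiple of the $\ell_1$ norm. In particular, it fails for SCAD, MCP and the smoothed $\ell_p$ penalty. In each negative case, however small the step size, there is a strongly convex instance on which FISTA ends in a periodic orbit of non-optimal points from an open set of starting points. We also find a modulus of strong convexity of $f+g$ above which convergence is restored. This threshold is exact for a sequence of step sizes and asymptotically exact as the step size tends to zero.

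**Keywords:** FISTA, semiconvex, SCAD, MCP, periodic orbit, rigidity, Bregman proximal point method.

## 1 Introduction

We consider the composite model

$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+g(x),\tag{1.1}$$

where $\nabla f$ is $\sigma$-Lipschitz continuous and $g$ is proper and lower semicontinuous. For a step size $\alpha>0$, the forward-backward operator is

$$T(y):=\arg\min_x\Big\{g(x)+\frac1{2\alpha}\|x-y+\alpha\nabla f(y)\|^2\Big\}.\tag{1.2}$$

ISTA iterates $T$. FISTA [2] starts from $y_1=x_0$ and computes

$$x_k=T(y_k),\qquad y_{k+1}=x_k+\beta_k(x_k-x_{k-1}),\tag{1.3}$$

where $\beta_k=(t_k-1)/t_{k+1}$, $t_1=1$ and $t_{k+1}=(1+\sqrt{1+4t_k^2})/2$.

Penalties such as SCAD [6] and MCP [18] are $\rho_2$-semiconvex, meaning that $g+\frac{\rho_2}2\|\cdot\|^2$ is convex. Bayram [1] studied ISTA for such penalties. Guo, Yuan and Zeng [9] obtained the rates $O(1/k)$ for ISTA and $O(1/k^2)$ for FISTA when $f$ is $\rho_1$-strongly convex and $\rho_1\ge\rho_2$. Faster schemes under the same balance of constants appear in [15].

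The inequality $\rho_1\ge\rho_2$ is much stronger than convexity of $F$. It compares the worst curvatures of $f$ and $g$, even if they occur at different points and in different directions. ISTA needs only the convexity of $F$ [4, 13], and some penalties are designed precisely to keep $F$ convex without making $f$ strongly convex [14]. This suggests a question about the two functions individually.

*For which data-fidelity terms $f$, and for which penalties $g$, can the condition $\rho_1\ge\rho_2$ for FISTA be replaced by the convexity of $f+g$?*

We show that a given $f$ allows this replacement exactly when it is quadratic (Theorem 5.3). A given folded concave penalty allows it exactly when it is a multiple of the $\ell_1$ norm (Theorem 6.1). In all other cases FISTA can fail to converge even when $F$ is strongly convex. It does converge when the modulus of strong convexity of $F$ exceeds

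$$\mu_*:=\frac{\alpha(\sigma-\rho_1)^2}{4-2\alpha(\sigma+\rho_1)},\tag{1.4}$$

and this bound cannot be lowered in general (Theorems 7.1 and 7.2). The negative results use only that

$$\beta_1=0,\qquad 0<\beta_k\le1\ \ (k\ge2),\qquad \beta_k\to1,\tag{1.5}$$

so they also cover the momentum rules of [3].

The proofs follow a billiard picture. Where $F$ is flat, the late iterates travel at nearly constant velocity. Where $F$ rises, they are reflected in the local metric $I/\alpha-\nabla^2f(x)$. If this metric varies, a circuit around a triangle can increase the speed, and the increase pays for the losses at the reflections. We prove that every non-quadratic $f$ has such a triangle.

Several earlier works are related. Cycles of the heavy-ball method on specially chosen functions were found in [10] and studied systematically in [7]. From [7] we take the idea of certifying a cycle by interpolation inequalities, and the regular polygons of Section 7. Here one of the two functions is prescribed, and the momentum varies with $k$, so the cycle can be sustained only after a long delay. The lower bound of [5] excludes acceleration of Bregman gradient methods by choosing an unfavourable kernel, whereas our kernel is arbitrary and may be as well conditioned as one likes. For nonconvex $f$, convergence has been obtained by bounding the momentum away from one [17] or by modifying the scheme [11]. The positive halves of our two classifications follow directly from [2, 8]. The contributions are their converses and the threshold (1.4).

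Section 2 fixes the notation. Section 3 constructs periodic orbits for momentum one, and Section 4 shows how (1.3) reaches them. Sections 5 and 6 contain the two classifications. Section 7 treats the threshold, and Section 8 concludes.

## 2 Preliminaries

Coordinates of $x$ are written $x^{(i)}$, and "quadratic" means a polynomial of degree at most two. Put

$$h:=\frac1{2\alpha}\|\cdot\|^2-f,\qquad \hat g:=\frac1{2\alpha}\|\cdot\|^2+g=F+h.$$

If $\alpha<1/\sigma$, then $h$ is $(1/\alpha-\sigma)$-strongly convex and $\nabla h$ is $(1/\alpha+\sigma)$-Lipschitz continuous.

**Lemma 2.1.** Let $F$ be convex. Suppose that $\alpha<1/\sigma$, or that $g$ is $\rho_2$-semiconvex and $\alpha<1/\rho_2$. Then $T$ is single-valued and continuous, and

$$x=T(y)\iff\nabla h(y)\in\partial\hat g(x)\iff\nabla h(y)-\nabla h(x)\in\partial F(x).\tag{2.1}$$

In particular, the fixed points of $T$ are the minimizers of $F$.

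*Proof.* Up to a constant, the objective in (1.2) is $\hat g(x)-\langle\nabla h(y),x\rangle$. Under either assumption $\hat g$ is strongly convex, so $(\partial\hat g)^{-1}$ is everywhere defined and Lipschitz continuous. Finally, $\partial\hat g=\partial F+\nabla h$. □

**Definition 2.1.** FISTA is *trapped* if there is a periodic sequence, none of whose terms minimizes $F$, that agrees with $\{x_k\}$ for all large $k$ whenever $x_0$ lies in a certain nonempty open set. For such $x_0$ we have $\liminf_kF(x_k)>\min F$.

**Definition 2.2.** A finite family of pairs $(p_j,v_j)\in\mathbb R^n\times\mathbb R^n$ is *consistent* if there are numbers $\varphi_j$ such that

$$\varphi_i>\varphi_j+\langle v_j,p_i-p_j\rangle\qquad\text{for all }i\ne j.\tag{2.2}$$

This is a strict form of cyclic monotonicity. It is preserved under small perturbations of the pairs.

**Definition 2.3.** A *loop* is a sequence $\{\bar x_j\}_{j\in\mathbb Z_N}$ together with a *centre* $\bar x_*$ different from all its terms. We write $J:=\mathbb Z_N\cup\{*\}$ and

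$$\bar y_j:=2\bar x_{j-1}-\bar x_{j-2}\quad(j\in\mathbb Z_N),\qquad \bar y_*:=\bar x_*.$$

The next interpolation theorem is needed only in Section 7.

**Lemma 2.2.** [16] Let $L>0$, and let finitely many triples $(z_i,\psi_i,G_i)$ satisfy

$$\psi_i-\psi_j-\tfrac12\langle G_i+G_j,z_i-z_j\rangle\le\tfrac L4\|z_i-z_j\|^2-\tfrac1{4L}\|G_i-G_j\|^2\qquad\text{for all }i,j.\tag{2.3}$$

Then some $\psi:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient satisfies $\psi(z_i)=\psi_i$ and $\nabla\psi(z_i)=G_i$ for all $i$.

## 3 Periodic orbits for momentum one

In this section $H:\mathbb R^n\to\mathbb R$ is $m$-strongly convex with $M$-Lipschitz gradient, where $m>0$. Let $D$ be the set of points at which $\nabla H$ is differentiable. By Rademacher's theorem, $D$ has full measure. For $z\in D$, the matrix $S_z:=\nabla^2H(z)$ is symmetric with spectrum in $[m,M]$. We write $\|u\|_z^2:=\langle S_zu,u\rangle$.

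### 3.1 The gain of a triangle

For distinct points of $D$, define

$$\chi(z,z'):=\frac{\|z'-z\|_{z'}}{\|z'-z\|_z},\qquad\Gamma(z_1,z_2,z_3):=\chi(z_1,z_2)\chi(z_2,z_3)\chi(z_3,z_1).$$

We call $\Gamma$ the *gain*. Since $\chi(z',z)=1/\chi(z,z')$, reversing the orientation inverts the gain. Collinear triples have gain one. With indices modulo three, we call the vertex $z_i$ *sharp* if

$$\langle S_{z_i}(z_{i+1}-z_i),z_{i-1}-z_i\rangle\ge0.$$

**Lemma 3.1.** If $n\ge2$ and $H$ is not quadratic, then some triangle with vertices in $D$ has a sharp vertex and gain $\Gamma>1$.

*Proof.* Suppose first that all gains equal one. Fix $o\in D$, and for $z\in D\setminus\{o\}$ set $Q_z:=\chi(z,o)^2S_z$. These matrices are positive definite and uniformly bounded. The identity $\Gamma(o,z,z')=1$ reads

$$\langle Q_z(z'-z),z'-z\rangle=\langle Q_{z'}(z'-z),z'-z\rangle.\tag{3.1}$$

Given a unit vector $e$, choose $z'_l\in D$ with $\|z'_l-le\|\le1$. Put $z'=z'_l$ in (3.1), divide by $l^2$ and let $l\to\infty$. This gives $\langle Q_ze,e\rangle=\lim_l\langle Q_{z'_l}e,e\rangle$. Hence $Q_z$ does not depend on $z$.

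After a linear change of variables, we therefore have $\nabla^2H=\omega I$ almost everywhere, for a bounded scalar function $\omega$. Given $i$, choose $j\ne i$. In the sense of distributions,

$$\partial_i\omega=\partial_i\partial_j^2H=\partial_j(\partial_i\partial_jH)=0.$$

Thus $\omega$ is constant and $H$ is quadratic, a contradiction.

So some triple has $\Gamma(z_1,z_2,z_3)\ne1$. For any other $z\in D$,

$$\Gamma(z_1,z_2,z_3)=\Gamma(z,z_1,z_2)\,\Gamma(z,z_2,z_3)\,\Gamma(z,z_3,z_1).$$

If $\|z\|$ is large, then $z$ is a sharp vertex of all three triples on the right, because $mI\preceq S_z\preceq MI$. One of these has gain different from one. Reversing it if necessary proves the lemma. □

### 3.2 Turning a corner

The next lemma describes the normal component of a reflection. A particle arrives with velocity $A$, receives impulses $-\theta_1,\dots,-\theta_\ell$ from a convex potential $W$, and leaves with velocity $A-1$.

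**Lemma 3.2.** Let $R>1$ be irrational, $A:=(1+1/R)/2$ and $\ell:=\lfloor2R\rfloor$. Let $c\in\mathbb R$, and suppose that $c=0$ or $R\ge\max\{2,4|c|\}$. Then there are positive numbers $\theta_1,\dots,\theta_\ell$ with sum one and a function $W:\mathbb R\to[0,\infty)$ with the following property. Put $\theta_0=\theta_{\ell+1}=0$, $\xi_0=0$, and

$$\xi_j:=\xi_{j-1}+A-(\theta_1+\dots+\theta_j)\quad(1\le j\le\ell+1),\qquad\pi_j:=\xi_j+c\theta_j\quad(0\le j\le\ell+1).$$

Then $W(\pi_0)=W(\pi_{\ell+1})=0$, and for $1\le j\le\ell$,

$$W(\pi_j)>0,\qquad W(\pi_i)>W(\pi_j)+\theta_j(\pi_i-\pi_j)\quad(0\le i\le\ell+1,\ i\ne j).\tag{3.2}$$

*Proof.* Begin with $\theta_j=1/\ell$ for $1\le j\le\ell$. Then $\xi_j=Aj-j(j+1)/(2\ell)$ for $0\le j\le\ell$. These numbers are distinct because $A$ is irrational. Moreover,

$$\xi_1-\xi_0=A-\frac1\ell,\quad\ \xi_\ell-\xi_0=\frac{\ell-R}{2R},\quad\ \xi_\ell-\xi_{\ell+1}=1-A,\quad\ \xi_1-\xi_{\ell+1}=\frac32-\frac1\ell-\frac\ell{2R}.$$

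Since $\ell\ge2$ and $2R-1<\ell<2R$, all four differences are positive. They are at least $1/4$ when $R\ge2$. Under either assumption on $c$, they therefore exceed $|c|/\ell$. By concavity of $j\mapsto\xi_j$,

$$\min_{1\le j\le\ell}\pi_j>\max\{\pi_0,\pi_{\ell+1}\}.\tag{3.3}$$

Now replace $\theta_j$ by $1/\ell+\eta(\xi_j-\bar\xi)$ for $1\le j\le\ell$, where $\bar\xi$ is the mean of $\xi_1,\dots,\xi_\ell$, and recompute the $\xi_j$ and $\pi_j$. For small $\eta>0$, this preserves the positivity of the weights, inequality (3.3), and the order of $\pi_1,\dots,\pi_\ell$. The new weights are strictly ordered in the same way as the $\pi_j$.

Choose $t_0$ strictly between the two sides of (3.3). There is a continuous function that vanishes on $(-\infty,t_0]$, increases strictly on $[t_0,\infty)$, and equals $\theta_j$ at $\pi_j$. Its primitive vanishing at $t_0$ is the required $W$. □

### 3.3 Closing the orbit

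For a loop, put $v_j:=\nabla H(\bar y_j)-\nabla H(\bar x_j)$ for $j\in J$. We need two choices of base points, one for each classification:

$$\text{(I)}\quad p_j:=\bar x_j,\qquad\qquad\text{(II)}\quad p_j:=\bar y_j-v_j/m.$$

**Theorem 3.1.** Let $z_1,z_2,z_3\in D$ have gain $\Gamma>1$.

(i) If one vertex is sharp, then there is a loop whose pairs $(p_j,v_j)_{j\in J}$ of type (I) are consistent.

(ii) If all vertices are sharp and $\Gamma^2\le1+m/(2M)$, then the same holds for type (II).

In both cases, all $\bar x_j$ and $\bar y_j$ can be taken in any prescribed neighbourhood of $\operatorname{conv}\{z_1,z_2,z_3\}$.

*Proof. Step 1: the velocities on the sides.* Let $z_1$ be sharp. Let $\gamma_i$ be the cosine of the angle between $z_i-z_{i-1}$ and $z_{i+1}-z_i$ in the inner product given by $S_{z_i}$. The vertices are not collinear, so $\gamma_i<1$. At a sharp vertex, $\gamma_i\le0$.

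Put $r_1=\Gamma/t^2$ and $r_2=r_3=t$. For $t>1$ close to one, we have $1<r_i<\Gamma$ and $r_i\gamma_i<1$. Hence

$$R_i:=\frac{r_i^2-2r_i\gamma_i+1}{r_i^2-1}>1.$$

Each $R_i$ is a nonconstant rational function of $t$, so we can make all three irrational. In case (ii), we also have $R_i\ge2/(\Gamma^2-1)\ge4M/m$. Since $r_1r_2r_3=\Gamma$, there are $s_i>0$ such that the vectors $a_i:=s_i(z_{i+1}-z_i)$ satisfy

$$\|a_{i-1}\|_{z_i}=r_i\|a_i\|_{z_i},\qquad i=1,2,3.$$

*Step 2: the corners.* At the vertex $z_i$, abbreviate $a=a_{i-1}$, $b=a_i$, $S=S_{z_i}$ and $R=R_i$. Put

$$\nu:=S(a-b),\qquad\Lambda:=\langle\nu,a-b\rangle.$$

Then $R=\Lambda/(\|a\|_{z_i}^2-\|b\|_{z_i}^2)$. With $A$ as in Lemma 3.2, it follows that

$$\langle\nu,a\rangle=A\Lambda>0,\qquad\langle\nu,b\rangle=(A-1)\Lambda<0.\tag{3.4}$$

Let $B=0$ for type (I) and $B=I-S/m$ for type (II), and put $c:=\langle\nu,B(a-b)\rangle/\Lambda$. For type (II), $c=1-\|\nu\|^2/(m\Lambda)$, so $|c|\le M/m$. Thus Lemma 3.2 applies in both cases. With its weights, define $X_0=0$ and

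$$X_j:=X_{j-1}+a-(\theta_1+\dots+\theta_j)(a-b),\qquad Y_j:=X_j+\theta_jB(a-b).$$

Then $\langle\nu,Y_j\rangle=\Lambda\pi_j$ for $0\le j\le\ell+1$.

*Step 3: a loop with straight sides.* Let $\tau>0$ be small. Near $z_i$, the loop visits $z_i+\tau X_0,\dots,z_i+\tau X_{\ell-1}$. It then goes to $z_{i+1}$ in $\lfloor1/(s_i\tau)\rfloor$ equal steps, each equal to $\tau a_i+O(\tau^2)$. Its centre is the centroid $z_*$ of the triangle.

Number the points near $z_i$ so that $\bar x_0=z_i$, and call $1,\dots,\ell$ the *corner indices* at $z_i$. Indices belonging to no corner, including $*$, are called *free*. At a free index, $\bar y_j=\bar x_j=p_j$ and $v_j=0$. For $0\le j\le\ell+1$, we have $\bar y_j-\bar x_j=\tau\theta_j(a-b)+o(\tau)$. Differentiability of $\nabla H$ at $z_i$ gives

$$v_j=\tau\theta_j\nu+o(\tau),\qquad p_j=z_i+\tau Y_j+o(\tau).\tag{3.5}$$

Assign $\varphi_j:=\tau^2\Lambda W(\pi_j)>0$ to the corner indices and $\varphi_j:=0$ to the free ones. We claim that, for small $\tau$, (2.2) holds whenever at least one of the two indices is a corner index. This is clear when $j$ is free. Let $j$ be a corner index at $z_i$, and put

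$$L_j(z):=\varphi_j+\langle v_j,z-p_j\rangle.$$

By (3.2) and (3.5), $L_j(p_l)<\varphi_l$ for $0\le l\le\ell+1$ with $l\ne j$. In particular, $L_j$ is negative at $\bar x_0$ and $\bar x_{\ell+1}$. Within distance $O(\tau)$ of a point $z\in\{z_{i-1},z_{i+1},z_*\}$, the function $L_j$ equals $\tau\theta_j\langle\nu,z-z_i\rangle+o(\tau)$, which is negative by (3.4). This covers the centre, the other two corners, and the remaining endpoints of the three segments of free points. Since $L_j$ is affine, the claim follows.

The free points are distinct for small $\tau$. Indeed, any two sides meet at a corner, and a linear functional positive on the corresponding $a$ and $b$ increases strictly along both sides and through that corner. The centroid stays away from the sides. Fix such a $\tau$.

*Step 4: strictness between free indices.* Let $\varepsilon>0$. Keep the corner points and the centre. Recompute the free points of each side, in order, by requiring

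$$v_j=\varepsilon(p_j-z_*).$$

Given $\bar y_j$, this equation determines $\bar x_j$. For the two types it reads, respectively,

$$\nabla H(\bar x_j)+\varepsilon(\bar x_j-z_*)=\nabla H(\bar y_j),\qquad\nabla H(\bar x_j)=\nabla H(\bar y_j)-\frac{\varepsilon m}{m+\varepsilon}(\bar y_j-z_*).$$

The new points converge to the old ones as $\varepsilon\to0$. Give the free indices the values $\varphi_j=\frac\varepsilon2\|p_j-z_*\|^2$. For small $\varepsilon$, the strict inequalities of Step 3 persist. Between two free indices, (2.2) now holds by strict convexity of $\frac\varepsilon2\|\cdot-z_*\|^2$. □

## 4 Reaching a loop from rest

FISTA starts with no momentum, while the loops above require momentum close to one. We bridge this gap with an arbitrarily long initial trajectory, constructed backwards in time. To treat both classifications together, we consider general maps $p,v:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$. For a loop, write $\bar p_j:=p(\bar x_j,\bar y_j)$ and $\bar v_j:=v(\bar x_j,\bar y_j)$.

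**Theorem 4.1.** Assume (1.5) and the following conditions.

(C1) The pairs $(\bar p_j,\bar v_j)_{j\in J}$ are consistent. For each $j\in J$, the map $p(\bar x_j,\cdot)$ is constant near $\bar y_j$ and $v(\bar x_j,\cdot)$ is continuous.

(C2) For some $q\in\mathbb Z_N$, there are points $y$ of arbitrarily large norm such that

$$p(\bar x_q,y)=\bar p_q,\qquad\langle v(\bar x_q,y)-\bar v_q,\bar p_j-\bar p_q\rangle\le0\quad(j\in J).$$

(C3) The map $p(x,\cdot)$ is bounded for each $x$. There are $r_0,\eta>0$ such that, whenever a unit vector $e$ and points $x,x'$ satisfy

$$\|x-x'\|\ge r_0,\qquad\Big\|e-\frac{x-x'}{\|x-x'\|}\Big\|\le\eta,\tag{4.1}$$

we have, for every $y$,

$$\inf_{y'}\ \langle v(x,y+te),\,p(x,y+te)-p(x',y')\rangle\to+\infty\qquad(t\to+\infty).$$

Then there is a polyhedral convex function $\Phi:\mathbb R^n\to\mathbb R$ with the following property. If a continuous map $T$ satisfies

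$$v(x,y)\in\partial\Phi(p(x,y))\ \Longrightarrow\ T(y)=x,\tag{4.2}$$

then $T(\bar x_*)=\bar x_*$, and the iteration (1.3) eventually follows the loop for all $x_0$ in a nonempty open set.

*Proof.* With the numbers $\varphi_j$ from (2.2), start from

$$\Phi(z):=\max_{j\in J}\big\{\varphi_j+\langle\bar v_j,z-\bar p_j\rangle+\varepsilon\|z-\bar p_j\|_1\big\}.$$

For small $\varepsilon>0$, we have $\Phi(\bar p_j)=\varphi_j$ and $\bar v_j\in\operatorname{int}\partial\Phi(\bar p_j)$. By (C1), each $\bar y_j$ has an open neighbourhood $U_j$ such that

$$p(\bar x_j,y)=\bar p_j,\qquad v(\bar x_j,y)\in\partial\Phi(\bar p_j)\qquad(y\in U_j).\tag{4.3}$$

Fix a multiple $K\ge8$ of four such that

$$\bar x_{j-1}+\beta_k(\bar x_{j-1}-\bar x_{j-2})\in U_j\qquad(k\ge K,\ j\in\mathbb Z_N).\tag{4.4}$$

Renumber the loop so that $q\equiv K\pmod N$.

We shall enlarge $\Phi$ finitely many times. To *insert* a pair $(p,v)$ means to replace $\Phi$ by $\max\{\Phi,\ \Phi(p)+\langle v,\cdot-p\rangle\}$. This keeps the value at $p$ and makes $v$ a subgradient there. It also keeps the value, and every existing subgradient, at each $z$ satisfying

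$$\langle v,p-z\rangle\ge\Phi(p)-\Phi(z).\tag{4.5}$$

Every insertion below satisfies (4.5) at all $\bar p_j$ and at all base points inserted earlier. Thus (4.3) and the earlier insertions are preserved. By "pair $k$" we mean $(p(x_k,y_k),v(x_k,y_k))$.

*Step 1: pairs $K$ and $K-1$.* Set $x_K=\bar x_K$, $x_{K-1}=\bar x_{K-1}$ and $y_{K-1}=\bar y_{K-1}$. Take $y_K$ from (C2). Pair $K-1$ is already present, and (C2) allows us to insert pair $K$. The extrapolation formula in (1.3) determines $x_{K-2}$ and $x_{K-3}$. As $\|y_K\|\to\infty$,

$$x_{K-2}=-y_K/\beta_{K-1}+O(1),\qquad x_{K-3}=(1+1/\beta_{K-2})x_{K-2}+O(1).$$

Put $u:=-y_K/\|y_K\|$. Let $u_k=u$ for $k\equiv1,2\pmod4$ and $u_k=-u$ otherwise, so that $u_{k-2}=-u_k$. Call $x_k$ *remote* if (4.1) holds with $x=x_k$ and $e=u_k$ for every $x'$ among $\bar x_j$ $(j\in J)$ and $x_{k+1},\dots,x_K$. We take $\|y_K\|$ so large that $x_{K-2}$ and $x_{K-3}$ are remote.

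*Step 2: pairs $k=K-2,\dots,4$.* Suppose that $x_k$ and $x_{k-1}$ have been chosen and are remote. Put $x_{k-2}=tu_{k-2}$. Then

$$y_k=(1+\beta_{k-1})x_{k-1}+\beta_{k-1}tu_k.$$

By (C3), as $t\to\infty$ the left side of (4.5) for pair $k$ tends to $+\infty$ at each base point used so far, while the right side stays bounded. For large $t$, we can therefore insert pair $k$, and $x_{k-2}$ is remote.

*Step 3: pairs $3$, $2$ and $1$.* Put $x_1=tu$. Because $\beta_1=0$, this choice determines both

$$y_3=(1+\beta_2)x_2+\beta_2tu_3\qquad\text{and}\qquad y_2=tu_2.$$

For large $t$, pair $3$ can be inserted as before. Since $x_2$ is remote, (4.1) also holds with $x=x_3$, $x'=x_2$ and $e=u_3=-u_2$. Hence, for large $t$, this insertion leaves the value at $p(x_2,y_2)$ unchanged. The right side of (4.5) for pair $2$ thus stays bounded, and pair $2$ can be inserted too. With $t$ now fixed, put $x_0=y_1=t'u$ and insert pair $1$ for large $t'$.

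*Step 4: conclusion.* By (4.2), $x_k=T(y_k)$ for $1\le k\le K$. By (4.3), (4.4) and induction, $x_k=\bar x_k$ for all $k>K$. Also, (4.3) with $j=*$ gives $T(\bar x_*)=\bar x_*$.

Finally, $y_{K+1}$ and $y_{K+2}$ depend continuously on $x_0$. For nearby starting points they remain in $U_{K+1}$ and $U_{K+2}$. Then $x_{K+1}$, $x_{K+2}$ and all later iterates are unchanged. □

## 5 Classification of data-fidelity terms

In this section $f$ is fixed and need not be convex. If $F$ is convex, then $g=F-f$ is $\sigma$-semiconvex. We take $0<\alpha<1/\sigma$, so that FISTA is well defined for every such $g$.

### 5.1 The case where $f$ is quadratic

Here FISTA is an accelerated proximal point method [8] in a fixed metric. We record the consequence.

**Theorem 5.1.** For model (1.1), let $f$ be quadratic, let $F$ be convex with a minimizer $x^*$, and let $0<\alpha<1/\sigma$. Put $S:=I/\alpha-\nabla^2f$. Then FISTA satisfies

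$$F(x_k)-F(x^*)\le\frac{2\langle S(x_0-x^*),x_0-x^*\rangle}{(k+1)^2}.$$

*Proof.* By (2.1), $x_k$ minimizes $F(x)+\frac12\langle S(x-y_k),x-y_k\rangle$. In the inner product defined by $S$, (1.3) is therefore FISTA with smooth part zero, convex part $F$ and step size one. Apply [2, Theorem 4.4]. □

### 5.2 The case where $f$ is not quadratic

**Lemma 5.1.** Let $0<\alpha<1/\sigma$ and $\mu>0$. Suppose that for some loop the pairs

$$\big(\bar x_j,\ \nabla h(\bar y_j)-\nabla h(\bar x_j)-\mu\bar x_j\big),\qquad j\in J,\tag{5.1}$$

are consistent. Then there is a finite polyhedral convex $\Phi$ such that FISTA is trapped for $g=\Phi+\frac\mu2\|\cdot\|^2-f$.

*Proof.* We apply Theorem 4.1 with

$$p(x,y)=x,\qquad v(x,y)=\nabla h(y)-\nabla h(x)-\mu x.$$

Condition (C1) is immediate. For (C2), put $\nu=\bar x_1-\bar x_*\ne0$ and let $q$ maximize $\langle\nu,\bar x_j\rangle$ over $J$. Then $q\ne*$, and we can take $y=(\nabla h)^{-1}(\nabla h(\bar y_q)+t\nu)$ with $t\to\infty$.

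For (C3), put $m=1/\alpha-\sigma$, $M=1/\alpha+\sigma$, $r_0=1$ and $\eta=m/(2M)$. Under (4.1),

$$\langle\nabla h(y+te)-\nabla h(y),x-x'\rangle\ge t(m-M\eta)\|x-x'\|\to+\infty.$$

For $F=\Phi+\frac\mu2\|\cdot\|^2$, property (4.2) follows from (2.1). The centre is a fixed point of $T$, so it is the unique minimizer of $F$. Hence no point of the periodic orbit is optimal. □

**Theorem 5.2.** For model (1.1), let $n\ge2$, let $f$ be non-quadratic, and let $0<\alpha<1/\sigma$. Then there is a finite $\sigma$-semiconvex function $g$ such that $f+g$ is strongly convex and FISTA is trapped.

*Proof.* The function $H=h$ is strongly convex and not quadratic. Lemma 3.1 and Theorem 3.1(i) give a loop for which (5.1) is consistent with $\mu=0$. It remains consistent for small $\mu>0$, and Lemma 5.1 applies. □

Together, the two cases give the first classification.

**Theorem 5.3.** Let $n\ge2$, let $\nabla f$ be $\sigma$-Lipschitz continuous, and fix $0<\alpha<1/\sigma$. The following statements about FISTA are equivalent.

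(i) $f$ is quadratic.

(ii) $F(x_k)-\min F=O(1/k^2)$ for every $x_0$ and every $g$ such that $F$ is convex and has a minimizer.

(iii) $\liminf_kF(x_k)=\min F$ for every $x_0$ and every finite $g$ such that $F$ is strongly convex.

For example, the logistic and Huber losses with a nonzero design matrix fail (iii), with or without a ridge term. We can also conclude that the hypothesis $\rho_1\ge\rho_2$ of [9] has no slack.

**Corollary 5.1.** Let $n\ge2$, $0\le\rho_1<\min\{\rho_2,\sigma\}$ and $0<\alpha\le1/\sigma$. There are a $\rho_1$-strongly convex $f$ with $\sigma$-Lipschitz gradient and a $\rho_2$-semiconvex $g$ such that $f+g$ is strongly convex and FISTA is trapped.

*Proof.* Choose $\sigma'\in(\rho_1,\min\{\rho_2,\sigma\})$. Apply Theorem 5.2, with $\sigma'$ in place of $\sigma$, to

$$f(x)=\frac{\rho_1}2\|x\|^2+\frac{\sigma'-\rho_1}2\max\{x^{(1)},0\}^2.\qquad\square$$

**Remark 5.1.** The failure comes from the extrapolation in (1.3). By (2.1), ISTA is the Bregman proximal point method with kernel $h$, so it has rate $O(1/k)$ whenever $F$ is convex and has a minimizer [4]. Moreover, for $x=T(y)$ the subgradient $v=\nabla h(y)-\nabla h(x)$ satisfies $\|\alpha v+x-y\|\le\alpha\sigma\|x-y\|$. This is the relative error condition of Monteiro and Svaiter [12], whose scheme attains $O(1/k^2)$ with one more gradient per iteration.

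## 6 Classification of penalties

We now fix $g$ and let $f$ vary. A *folded concave penalty* is a function $g(x)=\sum_iP(x^{(i)})$, where $P:\mathbb R\to\mathbb R$ is even, $P(0)=0$, and $P$ is concave and nondecreasing on $[0,\infty)$. We assume that $P$ is $\rho_2$-semiconvex. By [9, Section 3], this class contains SCAD, MCP and the smoothed $\ell_p$ penalty $(|t|+\epsilon)^p-\epsilon^p$.

Under these assumptions $\lambda:=P'(0+)$ is finite. On $(0,\infty)$, the derivative $P'$ is $\rho_2$-Lipschitz continuous and takes values in $[0,\lambda]$.

**Theorem 6.1.** For model (1.1), let $n\ge3$, let $g$ be a $\rho_2$-semiconvex folded concave penalty, and fix $0<\alpha<1/\rho_2$.

(i) If $g=\lambda\|\cdot\|_1$, then FISTA has rate $O(1/k^2)$ for every convex $f$ with $(1/\alpha)$-Lipschitz gradient such that $F$ has a minimizer.

(ii) Otherwise, there is a strongly convex $f$ with $(1/\alpha)$-Lipschitz gradient such that $f+g$ is strongly convex and FISTA is trapped.

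*Proof.* Part (i) is [2, Theorem 4.4]. We prove (ii).

*Step 1: a triangle with small gain.* Put $m:=1/\alpha-\rho_2$ and $M:=1/\alpha$. Define $\vartheta(t):=t^2/(2\alpha)+P(t)$ for $t\ge0$ and $\vartheta(t):=t^2/(2\alpha)+\lambda t$ for $t<0$. Then

$$H(x):=\vartheta(x^{(1)})+\vartheta(x^{(2)})$$

satisfies the assumptions of Section 3 on $\mathbb R^2$.

The function $P$ is not affine on $(0,\infty)$. Being concave and nondecreasing, it cannot be quadratic there. Hence there are $s,s'>0$ at which $\vartheta''$ exists and $\kappa_1:=\vartheta''(s')/\vartheta''(s)>1$. Since $\vartheta''$ exists almost everywhere and lies in $[m,M]$, there are also distinct $u,u'>0$ such that $\kappa_2:=\vartheta''(u')/\vartheta''(u)\ge1$, with $|u'-u|$ and $\kappa_2-1$ as small as we wish.

Take $z_1=(s,u)$, $z_2=(s',u)$ and $z_3=(s',u')$. The Hessians are diagonal, so all three vertices are sharp. The definition of the gain gives

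$$\Gamma^{-2}=\frac{1-\omega}{\kappa_2}+\frac\omega{\kappa_1},\qquad\omega:=\frac{\vartheta''(u)(u'-u)^2}{\vartheta''(s)(s'-s)^2+\vartheta''(u)(u'-u)^2}\in(0,1).$$

We can therefore arrange that $1<\Gamma^2\le1+m/(2M)$. Theorem 3.1(ii) provides a loop with consistent pairs of type (II), with all $\bar x_j$ and $\bar y_j$ in the open positive quadrant. Embed it in $\mathbb R^n$ by setting the other coordinates equal to one. This appends ones to $p_j$ and zeros to $v_j$, so consistency is preserved.

*Step 2: the maps $p$ and $v$.* Put $\psi(t):=\vartheta(t)-mt^2/2$. Almost everywhere on $(0,\infty)$, we have $\psi''=P''+\rho_2\in[0,\rho_2]$. Let $\mathcal I\subset(0,\infty)$ be a compact interval containing all coordinates of all $\bar y_j$. For $0<\delta<m$, obtain $E$ from $\mathcal I$ by removing the $\delta$-neighbourhoods of these coordinates. Define a convex function $\psi_\delta$, up to a constant, and then $\Psi$ by

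$$\psi_\delta'(t):=\psi'(1)+\int_1^t\psi''(\zeta)\mathbf 1_E(\zeta)\,d\zeta,\qquad\Psi(x):=\psi_\delta(x^{(1)})+\psi_\delta(x^{(2)})+\psi'(1)\sum_{i\ge3}x^{(i)}.$$

The gradient $\nabla\Psi$ is bounded, $\rho_2$-Lipschitz continuous, and constant near each $\bar y_j$. Also, $\psi_\delta'\to\psi'$ uniformly on $\mathcal I$ as $\delta\to0$.

With the convention $P'(0):=0$, let $G(x):=x/\alpha+(P'(x^{(i)}))_{i=1}^n\in\partial\hat g(x)$. Put $m_\delta:=m-\delta$ and

$$p(x,y):=\frac{G(x)-\nabla\Psi(y)}{m_\delta},\qquad v(x,y):=m_\delta\big(y-p(x,y)\big).$$

As $\delta\to0$, the pairs $(\bar p_j,\bar v_j)$ converge to the pairs of type (II). Fix $\delta$ so small that they are consistent. Then (C1) holds.

For (C2), take any $q\in\mathbb Z_N$ and $y=\bar y_q+te_3$, where $e_3$ is the third coordinate vector. This leaves $p$ unchanged and adds $m_\delta te_3$ to $v$. All $\bar p_j$ have the same third coordinate, so (C2) holds with equality.

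For (C3), note that $\|p(x,y)-x/(\alpha m_\delta)\|\le C$ for a constant $C$ independent of $x$ and $y$. With $\eta=1/2$ and $r_0$ large, (4.1) implies

$$\langle e,p(x,y)-p(x',y')\rangle\ge\frac{r_0}{2\alpha m_\delta}-2C\ge1\qquad\text{for all }y,y'.$$

Since $v(x,y+te)=m_\delta te+O(1)$, condition (C3) follows. Let $\Phi$ be given by Theorem 4.1.

*Step 3: the function $f$.* Define

$$\tilde h(y):=\max_z\Big\{m_\delta\langle y,z\rangle-\frac{m_\delta}2\|z\|^2-\Phi(z)\Big\},\qquad h:=\Psi+\tilde h,\qquad f:=\frac1{2\alpha}\|\cdot\|^2-h.$$

The function $\tilde h$ is convex, and $\nabla\tilde h=m_\delta\operatorname{prox}_{\Phi/m_\delta}$ is $m_\delta$-Lipschitz continuous. Thus $h$ is convex and $\nabla h$ has Lipschitz constant at most $\rho_2+m_\delta=1/\alpha-\delta$. Consequently, $f$ is $\delta$-strongly convex with $(1/\alpha)$-Lipschitz gradient. Next,

$$F=\Big[g+\frac{\rho_2}2\|\cdot\|^2-\Psi\Big]+\Big[\frac m2\|\cdot\|^2-\tilde h\Big].$$

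The first bracket is separable. In each coordinate, its distributional second derivative is the nonnegative measure $P''+\rho_2$ or the restriction of that measure to $\mathbb R\setminus E$. It is therefore convex. The second bracket is $\delta$-strongly convex, and hence so is $F$.

Finally, suppose that $v(x,y)\in\partial\Phi(p(x,y))$. Then $p(x,y)=\operatorname{prox}_{\Phi/m_\delta}(y)$, and

$$\nabla h(y)=\nabla\Psi(y)+m_\delta p(x,y)=G(x)\in\partial\hat g(x).$$

By (2.1), $T(y)=x$. Thus (4.2) holds, the centre is the unique minimizer, and FISTA is trapped. □

**Remark 6.1.** With $\sigma=1/\alpha$, these instances use the standard step size $\alpha=1/\sigma$. They satisfy every hypothesis of [9, Theorem 6.1] except $\rho_1\ge\rho_2$. They exist for every choice of the parameters of SCAD, MCP and the smoothed $\ell_p$ penalty.

## 7 How much strong convexity restores convergence

Let $f$ be $\rho_1$-strongly convex with $0\le\rho_1<\sigma$, and let $0<\alpha<1/\sigma$. Put

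$$c:=\frac1\alpha-\frac{\sigma+\rho_1}2,\qquad r:=\frac{\sigma-\rho_1}2.$$

Then $\nabla h-cI$ is $r$-Lipschitz continuous, and the number in (1.4) is $\mu_*=r^2/c$. No relation between $\rho_1$ and $\rho_2$ is assumed.

### 7.1 The case where $\mu>\mu_*$

**Theorem 7.1.** For model (1.1) with $f$ and $\alpha$ as above, let $F$ be $\mu$-strongly convex with $\mu>\mu_*$. For arbitrary $\beta_k\in[0,1]$, the sequence (1.3) converges R-linearly to the minimizer, and $F(x_k)$ converges R-linearly to $\min F$.

*Proof.* Put $d_k=x_k-x_{k-1}$, $w_k=y_k-x_k$ and $v_k=\nabla h(y_k)-\nabla h(x_k)\in\partial F(x_k)$. For $k\ge2$,

$$w_k+d_k=\beta_{k-1}d_{k-1},\qquad\|v_k-cw_k\|\le r\|w_k\|.$$

Strong convexity gives

$$\begin{aligned}F(x_k)-F(x_{k-1})&\le\langle v_k,d_k\rangle-\frac\mu2\|d_k\|^2\\&\le\frac c2\big(\|d_{k-1}\|^2-\|d_k\|^2-\|w_k\|^2\big)+r\|w_k\|\|d_k\|-\frac\mu2\|d_k\|^2.\end{aligned}$$

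Let $\mathcal E_k:=F(x_k)-\min F+\frac c2\|d_k\|^2$. Since $r^2<c\mu$, there is $\theta>0$ such that

$$\mathcal E_{k-1}-\mathcal E_k\ge\theta\big(\|w_k\|^2+\|d_k\|^2\big).$$

On the other hand,

$$F(x_k)-\min F\le\frac{\|v_k\|^2}{2\mu}\le\frac{(c+r)^2}{2\mu}\|w_k\|^2.$$

Hence $\mathcal E_k\le C(\|w_k\|^2+\|d_k\|^2)$ for a constant $C$, and $(1+\theta/C)\mathcal E_k\le\mathcal E_{k-1}$. Convergence of the iterates follows from strong convexity. □

### 7.2 The case where $\mu<\mu_*$

**Theorem 7.2.** Let $N\ge51$ be an integer with $s:=2\sin(\pi/N)\le r/c$, and let $0<\mu<cs^2$. There are a $\rho_1$-strongly convex $f$ on $\mathbb R^2$ with $\sigma$-Lipschitz gradient and a function $g$ such that $f+g$ is $\mu$-strongly convex and FISTA is trapped.

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Take the loop $\bar x_j=e^{2\pi\mathrm ij/N}$ with centre $0$. Then

$$w_j:=\bar y_j-\bar x_j=s^2\bar x_{j-1}\qquad(j\in\mathbb Z_N).$$

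Put $L:=cs\le r$ and $G_j:=cs^2(\bar x_j-\bar x_{j-1})$, so that $\|G_j\|=Ls^2=L\|w_j\|$. We apply Lemma 2.2 to the triples

$$(\bar x_j,0,0),\qquad\big(\bar y_j,\tfrac12\langle G_j,w_j\rangle,G_j\big),\qquad j\in\mathbb Z_N.$$

For two triples with the same index, both sides of (2.3) vanish. Points with different indices are at distance $\Delta\ge s-2s^2\ge6s^2$, because $s\le1/8$. The value $\frac12\langle G_j,w_j\rangle$ is independent of $j$ and has modulus at most $Ls^4/2$. So the left side of (2.3) is at most $L(s^4/2+s^2\Delta)$, while the right side is at least $L(\Delta^2/4-s^4)$. Since $\Delta\ge6s^2$, inequality (2.3) holds.

Let $\psi$ be the resulting function, and put $f:=\frac{\sigma+\rho_1}4\|\cdot\|^2-\psi$. Then $f$ is $\rho_1$-strongly convex with $\sigma$-Lipschitz gradient, and $h=\frac c2\|\cdot\|^2+\psi$. Therefore

$$\nabla h(\bar y_j)-\nabla h(\bar x_j)=cw_j+G_j=cs^2\bar x_j.$$

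The pairs (5.1), including that of the centre, are $(\bar x_j,(cs^2-\mu)\bar x_j)$. They are consistent with $\varphi_j=\frac12(cs^2-\mu)\|\bar x_j\|^2$, and Lemma 5.1 completes the proof. □

**Remark 7.1.** For each $N\ge51$, exactly one step size satisfies $r/c=2\sin(\pi/N)$. At that step size $cs^2=\mu_*$, so the bounds in Theorems 7.1 and 7.2 coincide. For any other small $\alpha$, take the least $N\ge2$ with $2\sin(\pi/N)\le r/c$. Concavity of the sine gives $cs^2\ge(1-1/N)^2\mu_*$. Thus the critical modulus is

$$(1+O(\alpha))\,\frac{\alpha(\sigma-\rho_1)^2}4\qquad(\alpha\to0).$$

In particular, on a fixed strongly convex instance, a sufficiently small step size always restores convergence. The instances in Sections 5 and 6 must therefore depend on $\alpha$.

## 8 Conclusions

For FISTA, the condition $\rho_1\ge\rho_2$ does more than make the objective convex. Convexity of the sum can replace it for a prescribed smooth term only when that term is quadratic, and for a prescribed semiconvex folded concave penalty only when the penalty is a multiple of the $\ell_1$ norm. In all other cases, a triangle with gain greater than one leads to a periodic orbit of a strongly convex instance. Strong convexity of the sum excludes such orbits once its modulus exceeds $\mu_*$.

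The first classification does not cover $n=1$ or the endpoint $\alpha=1/\sigma$, and the second does not cover $n\le2$. In each, one function is prescribed and the other is constructed. We do not know whether FISTA can be trapped on a convex objective when both belong to standard families, such as a logistic loss with the SCAD penalty.
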